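# How large must the retraction factor be? Instability and a sharp lower bound for continuous analogues with stable, non-monotone PDE constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Continuous analogues of descent methods estimate the parameters of a PDE by simulating a coupled ODE–PDE system, in which a retraction term with factor $\lambda$ pulls the state towards the steady-state manifold. For ODE constraints, exponential stability of the steady states guarantees local convergence to a non-degenerate minimizer. For PDE constraints, convergence has been proved under the stronger assumption of uniform monotonicity. We show that stability cannot replace monotonicity. We construct a least-squares problem for two advection coefficients of a linear four-component system on the circle. Its steady states are globally exponentially stable, uniformly in the parameters, and its reduced objective has a single, non-degenerate critical point in the unit disc. Without diffusion, the minimizer is nevertheless Lyapunov unstable for the analogue of gradient descent, for every $\lambda>0$ and in every Sobolev space $H^s$, $s\ge0$. With diffusivity $\nu$ and wave numbers up to $n$, we consider the threshold in $\lambda$ beyond which all runs from a fixed small neighbourhood stay in a fixed parameter disc and converge. It has the exact order $\min\{n,\nu^{-1/2}\}$ when this quantity is large. The upper bound follows from a convergence theorem for stable affine constraints with a Gårding inequality and bounded sensitivities.

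## 1. Introduction

Estimating parameters $\theta$ from steady-state data leads to the minimization of a misfit $J(\theta,u)$ subject to an equation $C_0(\theta,u)=0$. Building on continuous methods in nonlinear programming [1], Fiedler et al. [2,3] proposed to solve such problems by simulating

$$\frac{d\theta}{dr}=g(\theta,u),\qquad \frac{du}{dr}=S(\theta,u)\,g(\theta,u)+\lambda\,C_0(\theta,u). \tag{1}$$

Here $S=-(\partial_uC_0)^{-1}\partial_\theta C_0$ is the sensitivity, $g$ is a descent direction and $\lambda>0$ is the retraction factor. The last term relies on the modelled process $u_t=C_0(\theta,u)$ returning to its steady state.

In finite dimensions, this is enough. For uniformly exponentially stable steady states, a non-degenerate minimizer is locally exponentially stable for large $\lambda$ [2, Theorem 3.1]. By a result of Picallo, Bolognani and Dörfler [4, Proposition 2], every $\lambda>0$ works. Estimates on larger sets are available for contracting dynamics [4,5].

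Boiger, Fiedler, Hasenauer and Kaltenbacher [6] extended the method to PDE constraints and obtained an explicit sufficient bound for $\lambda$. They assume that $-C_0(\theta,\cdot)$ is locally uniformly monotone, and motivate this by the exponential stability of steady states in applications [6, Remark 6.2]. It is therefore natural to ask whether their theorem holds under stability alone.

Linear singular perturbation theory points to a positive answer. For boundary couplings of a slow ODE with a fast hyperbolic PDE, stability of the two subsystems gives stability once the time scales are far enough apart [7,8]. The counterexample to this principle in [7] has a fast ODE instead. For a linear pair of PDEs, a threshold that is uniform under vanishing diffusion was recently obtained in [9].

We show that the answer for (1) is negative, and we determine how large $\lambda$ has to be. Our example is a linear reaction–diffusion–advection system with diffusivity $\nu\ge0$, and $g$ is the gradient descent direction. Its stability constants, sensitivity bounds and descent constants are independent of small $\nu$ and of the discretization. We prove the following.

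- For $\nu=0$ and every $\lambda>0$, the minimizer is Lyapunov unstable in every $H^s$, $s\ge0$. Smooth initial errors that are arbitrarily small in $L^2$ drive the parameter arbitrarily close to the boundary of its admissible set.
- Let $n$ be the largest wave number in a Fourier–Galerkin discretization, and let $\Lambda=\min\{n,\nu^{-1/2}\}$ be large but finite. Fix a parameter disc and a small neighbourhood of starting points. For $\lambda\ge c_2\Lambda$, all runs stay in the disc and converge. For $1\le\lambda\le c_1\Lambda$, some run leaves it.

Time-dependent coefficients are known to amplify high frequencies in hyperbolic equations [10,11]. In those constructions the coefficient is prescribed. Here it is generated by gradient descent, and the main task is to prove that this feedback sustains itself. The amplification uses the geometric rotation within a degenerate eigenspace known from adiabatic theory [12,13]. We also use first-order averaging [14] and, for the upper bound, the freezing method for slowly varying systems [15,16].

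Sections 2 and 3 describe the model and the estimation problem, and Section 4 reduces (1) to a single wave number. Section 5 contains the instability results and Section 6 the convergence theorem. The two are combined in Section 7.

## 2. Mathematical model

Let $H=L^2(\mathbb R/2\pi\mathbb Z;\mathbb R^4)$ with the measure $dx/2\pi$ and norm $\|\cdot\|$. Euclidean norms and the induced matrix norms are written $|\cdot|$. The state is $u=(p,q)$ with $p(x),q(x)\in\mathbb R^2$, and the parameter is $\theta\in\mathbb R^2$. Define

$$Q=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad K_0=\begin{pmatrix}3&-1\\16&-5\end{pmatrix},\qquad R(\theta)=\theta_1I+\theta_2Q,$$

$$W(\theta)=\begin{pmatrix}I&R(\theta)\\R(\theta)^{\rm T}&I\end{pmatrix},\qquad K=\begin{pmatrix}K_0&0\\0&-I\end{pmatrix},\qquad f=(0,0,\cos x,\sin x).$$

For $\nu\ge0$, the model is $u_t=C_0(\theta,u)$ with

$$C_0(\theta,u)=A(\theta)u+f,\qquad A(\theta)u=\nu u_{xx}-W(\theta)u_x+Ku. \tag{2}$$

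The matrix $K_0$ describes an activator $p_1$ and an inhibitor $p_2$, and $(K_0+I)^2=0$. The velocity matrix $W(\theta)$ is symmetric with eigenvalues $1\pm|\theta|$. The admissible parameter set is the disc $|\theta|<1$, on which all velocities are positive. The Fourier symbol of $A(\theta)$ is
$$\hat A_k(\theta)=K-\nu k^2-ikW(\theta).$$

**Lemma 2.1:** *For all $\theta\in\mathbb R^2$, $\nu\ge0$, $k\in\mathbb Z$ and $t\ge0$,*
$$|e^{t\hat A_k(\theta)}|\le18e^{-t/2},\qquad |\hat A_k(\theta)^{-1}|\le36 .$$
*If $|\theta|<1$, then also $|k|\,|\hat A_k(\theta)^{-1}|\le(1+36|K|)/(1-|\theta|)$.*

**Proof:** Write $\theta=\rho(\cos\alpha,\sin\alpha)$, so that $R(\theta)=\rho e^{\alpha Q}$. The orthogonal substitution $q\mapsto e^{\alpha Q}q$ leaves $K$ unchanged and turns $W$ into $\begin{pmatrix}I&\rho I\\\rho I&I\end{pmatrix}$. This matrix commutes with $\operatorname{diag}(\Pi,\Pi)$, where

$$\Pi=\begin{pmatrix}17&-4\\-4&1\end{pmatrix},\qquad \Pi K_0+K_0^{\rm T}\Pi+\Pi=\begin{pmatrix}-9&3\\3&-1\end{pmatrix}\le0 .$$

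Hence the quadratic form of $\operatorname{diag}(\Pi,\Pi)$ decays at least like $e^{-t}$ along the transformed flow. The eigenvalues of $\Pi$ lie in $[1/18,18]$, which gives the first bound. Integration over $t$ gives the second. For $v\in\mathbb C^4$, the imaginary part of $v^*\hat A_kv$ yields
$$|k|(1-|\theta|)|v|\le|\hat A_kv|+|K||v|\le(1+36|K|)|\hat A_kv|. \qquad∎$$

Thus the steady state $\varphi(\theta)=-A(\theta)^{-1}f$ is globally exponentially stable in every $H^s$, with constants independent of $\theta$ and $\nu$. It contains only the wave numbers $\pm1$.

## 3. Parameter estimation problem

Only the activator is observed. The data are exact and belong to $\theta^*=0$, for which the activator vanishes. The problem is therefore

$$\min_{\theta,u}\ J(\theta,u)=\tfrac12\|p_1\|^2\qquad\text{s.t.}\quad C_0(\theta,u)=0. \tag{3}$$

We write $u^*=\varphi(0)$ and $j(\theta)=J(\theta,\varphi(\theta))$.

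**Lemma 3.1:** *There are $\nu_0,\gamma_g\in(0,1]$ such that, for $0\le\nu\le\nu_0$ and $|\theta|\le1$,*
$$\nabla j(\theta)=a\,\theta\qquad\text{with a scalar } a=a(|\theta|,\nu)\in[\gamma_g,1/\gamma_g].$$

**Proof:** Write $\varphi(\theta)=\sqrt2\operatorname{Re}((\hat p,\hat q)e^{ix})$, and put
$$\vartheta=\theta_1+i\theta_2,\qquad b=1+\nu+i,\qquad \zeta=b+|\theta|^2/b.$$
The source has amplitude $\hat f=(1,-i)/\sqrt2$ in the $q$-equation, and $R(\theta)\hat f=\vartheta\hat f$. Eliminating $\hat q=(\hat f-iR^{\rm T}\hat p)/b$ gives $(K_0+I-\zeta)\hat p=i\vartheta\hat f/b$. Since $(K_0+I)^2=0$,

$$\hat p_1=-\frac{i(\zeta+4+i)}{\sqrt2\,b\,\zeta^2}\,\vartheta. \tag{4}$$

So $j=\frac12|\hat p_1|^2$ is a smooth function of $\nu$ and $t=|\theta|^2/2$, and $a=\partial j/\partial t$. For $\nu=0$,
$$j=\frac{29+6t+2t^2}{16}\cdot\frac{t}{(1+t^2)^2}.$$
The first factor is positive and increasing. The second has derivative $(1-3t^2)/(1+t^2)^3>0$ on $[0,\frac12]$. Hence $a>0$ on this interval, and the claim follows by compactness. ∎

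In particular, gradient flow for $j$ converges exponentially to $\theta^*$ from every admissible parameter.

## 4. Continuous analogue of gradient descent

For problem (3), the sensitivities and the gradient descent direction of [6, (8) and (14)] are
$$S_i(\theta,u)=S_i(\theta)u,\qquad S_i(\theta)=-A(\theta)^{-1}\partial_{\theta_i}A(\theta),\qquad g_i(\theta,u)=-\big(p_1,(S_i(\theta)u)_1\big)_{L^2}.$$
Fix $\bar\rho\in(0,1)$. By Lemma 2.1, the $S_i(\theta)$ are bounded Fourier multipliers, uniformly for $|\theta|\le\bar\rho$ and $\nu\ge0$. So are their derivatives $\partial_{\theta_l}S_i=S_lS_i$. Thus $g$ is bounded and Lipschitz continuous on bounded subsets of $\{|\theta|\le\bar\rho\}\times H$, uniformly in $\nu$.

By a solution of (1) we mean a continuous curve in $\{|\theta|<1\}\times H$ for which $\theta$ and each Fourier coefficient of $u$ satisfy their differential equations. The error $e=u-\varphi(\theta)$ then satisfies

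$$\frac{de}{dr}=\lambda A(\theta)e+\sum_ig_i\,S_i(\theta)e. \tag{5}$$

For each Fourier coefficient this is a homogeneous linear equation, so wave numbers that are absent from $e(0)$ remain absent. Let $H_n$, $n\ge1$, denote the trigonometric polynomials of degree at most $n$, and let $H_\infty=H$. For finite $n$, the restriction of (1) to $H_n$ is a smooth ODE and coincides with the Fourier–Galerkin discretization.

We use the residual $c=C_0(\theta,u)=A(\theta)e$ as a coordinate. The chain rule gives

$$\frac{dc}{dr}=\lambda A(\theta)c,\qquad \frac{d\theta}{dr}=-\nabla_\theta\, J\big(\theta,\varphi(\theta)+A(\theta)^{-1}c\big), \tag{6}$$

where the gradient is taken at fixed $c$. The first identity also underlies the estimates in [4,5].

Now suppose that $e(0)$ contains only the wave numbers $\pm N$, with $N\ge2$. A dot denotes differentiation with respect to $\tau=\lambda r$. Write
$$c=\sqrt{2\lambda}\operatorname{Re}(-iN\,w\,e^{iNx}),\qquad w=(w_p,w_q)\in\mathbb C^2\times\mathbb C^2 .$$
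For $\theta=\rho(\cos\alpha,\sin\alpha)\ne0$, define

$$\sigma=\nu N^2,\qquad \eta=N\rho,\qquad\omega=\dot\alpha,\qquad z_\pm=\binom{X_\pm}{Y_\pm}=\tfrac12e^{i\chi}(w_p\pm e^{\alpha Q}w_q),$$

where $\dot\chi=N(1+\rho)$ and $\chi(0)=0$. The vectors $z_\pm$ are the amplitudes of the waves with velocities $1\pm\rho$. We set $z=(z_+,z_-)$ and

$$L(\omega)=\tfrac12(K_0-I+\omega Q)-\sigma I=\begin{pmatrix}1-\sigma&-\frac{1+\omega}2\\8+\frac\omega2&-3-\sigma\end{pmatrix},\qquad L^\sharp(\omega)=\tfrac12(K_0+I-\omega Q).$$

**Lemma 4.1:** *Let $\nu\le\nu_0$ and $\sigma\le1/9$. As long as $0<\rho\le\bar\rho$,*

$$\dot z_+=L(\omega)z_++L^\sharp(\omega)z_-,\qquad \dot z_-=2i\eta z_-+L(\omega)z_-+L^\sharp(\omega)z_+. \tag{7}$$

*With $U=X_+/(1+\rho)+X_-/(1-\rho)$, the parameter satisfies*

$$\dot\rho=-\frac{a\rho}\lambda+\operatorname{Re}\Big[\bar U\Big(\frac{X_+}{(1+\rho)^2}-\frac{X_-}{(1-\rho)^2}\Big)\Big]+O\Big(\frac{|z|^2}N\Big),\qquad \omega=\omega_0+\operatorname{Re}\beta+O\Big(\frac{|z|^2}{N\rho}\Big), \tag{8}$$

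*where*

$$\omega_0=\frac1{\rho(1-\rho^2)}\operatorname{Re}\Big[\frac{\bar X_-Y_-}{1-\rho}-\frac{\bar X_+Y_+}{1+\rho}\Big],\qquad \beta=\frac1{\rho(1-\rho^2)}\Big[\frac{\bar X_+Y_-}{1+\rho}-\frac{\bar Y_+X_-}{1-\rho}\Big].$$

*Moreover, $\|e\|^2$ is bounded above and below by positive multiples of $\lambda|z|^2$. All constants depend only on $\bar\rho$.*

**Proof:** By (6), $\dot w=(K-\sigma-iNW)w$. With $\tilde w_q=e^{\alpha Q}w_q$, this reads
$$\dot w_p=(K_0-\sigma-iN)w_p-i\eta\tilde w_q,\qquad \dot{\tilde w}_q=(-1-\sigma-iN+\omega Q)\tilde w_q-i\eta w_p .$$
Adding and subtracting gives (7).

We have $\hat A_N=-iNE$ with $E=W+i(K-\sigma)/N$. Hence $\|e\|^2=\lambda|E^{-1}w|^2$. The matrices $E$ and $E^{-1}$ are bounded by Lemma 2.1, and $|w|^2=2|z|^2$. This proves the last claim.

Different wave numbers are orthogonal, so $J=j(\theta)+\frac\lambda2|(E^{-1}w)_1|^2$. The difference $E^{-1}-W^{-1}$ and its $\theta$-derivatives are $O(1/N)$, and $e^{i\chi}(W^{-1}w)_1=U$. Therefore
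$$\dot\theta=-a\theta/\lambda-\nabla_\theta\tfrac12|U|^2+O(|z|^2/N),$$
with the gradient taken at fixed $w$ and $\chi$. Its radial and angular components give (8), because
$$\partial_\rho U=-\frac{X_+}{(1+\rho)^2}+\frac{X_-}{(1-\rho)^2},\qquad \partial_\alpha U=\frac{\rho\,(Y_+-Y_-)}{1-\rho^2}. \qquad∎$$

The mechanism of the instability is visible in (7). The matrix $L(0)$ is stable, but $L(-1)$ has the eigenvalue $1-\sigma>0$. A rotation of $\theta$ on an arbitrarily small circle can thus amplify sufficiently short waves. We now prove that gradient descent produces and maintains such a rotation.

## 5. Instability of the minimizer

### 5.1. Escape of the parameter

**Theorem 5.1:** *Let $\bar\rho\in(0,1)$ and $\lambda_0>0$. There is a constant $\kappa=\kappa(\bar\rho,\lambda_0)$ with the following property. For every $\lambda\ge\lambda_0$, every integer $N\ge\kappa$ and every $\nu\in[0,1/(9N^2)]$, the continuous analogue (1) for problem (3) has a solution with states in $H_N$ such that*
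$$|\theta(0)|\le\frac\kappa N,\qquad \|e(0)\|^2\le\frac{\kappa\lambda}N,$$
*and, at some time $r_1\le\lambda^{-1}\log N$,*
$$|\theta(r_1)|=\bar\rho,\qquad \|e(r_1)\|^2\ge\frac\lambda\kappa .$$

**Proof:** We take $\kappa$ so large that $\nu\le\nu_0$. Define
$$h(\rho)=\int_0^\rho(1+t)^3dt,\qquad \ell(\rho)=\frac{h(\rho)}{\rho(1+\rho)^2(1-\rho)},\qquad \varepsilon(\rho)=\frac{a\rho(1+\rho)^3}{\lambda h(\rho)}.$$
On $(0,\bar\rho]$ we have
$$\rho\le h\le4\rho,\qquad 1\le\ell\le\frac4{1-\bar\rho},\qquad 0\le\varepsilon\le\bar\varepsilon:=\frac8{\gamma_g\lambda_0}.$$
Put $\bar\mu=6(19+\bar\varepsilon)$. The constants $C$, $C_1$ and those in $O(\cdot)$ depend only on $\bar\rho$ and $\lambda_0$.

*Step 1: removal of the oscillating terms.* Suppose that $\rho\le\bar\rho$, that $|z|^2\le2\bar\mu h$, and that $\eta$ is large. Then $\omega_0$ and $\beta$ are bounded, and (8) gives $|\dot\rho|\le C\rho$. With $\Gamma z=(0,z_-)$, equation (7) becomes
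$$\dot z=2i\eta\Gamma z+F(\rho,z)+O(|z|/N).$$
Here $F$ collects the terms containing $L$ and $L^\sharp$, evaluated at $\omega=\omega_0+\frac12(\beta+\bar\beta)$.

Under $z_-\mapsto e^{it}z_-$, the quantity $\omega_0$ is invariant and $\beta$ is multiplied by $e^{it}$. Sorting the monomials of $F$ accordingly gives
$$F=\sum_{l=-2}^2F_l,\qquad F_l(\rho,e^{it\Gamma}z)=e^{ilt}e^{it\Gamma}F_l(\rho,z),$$
where
$$F_0=\big(L(\omega_0)z_+-\tfrac14\bar\beta Qz_-,\ \ L(\omega_0)z_--\tfrac14\beta Qz_+\big).$$
Each $F_l$ satisfies $|F_l|+\rho|\partial_\rho F_l|\le C|z|$, and its real derivative $D_zF_l$ is bounded. Differentiation at $t=0$ gives $D_zF_l[i\Gamma z]=i(l+\Gamma)F_l$. For $l\neq0$, it follows that
$$\frac d{d\tau}\frac{F_l}{2il\eta}=F_l+\frac{\Gamma F_l}l+O\Big(\frac{|z|}\eta\Big).$$
Define $Z=z-\sum_{l\ne0}F_l/(2il\eta)$, so that $Z=z+O(|z|/\eta)$. Since $1/N\le1/\eta$, we obtain

$$\dot Z=2i\eta\Gamma Z+F_0(\rho,Z)+O(|Z|/\eta). \tag{9}$$

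For the rest of the proof, $X_\pm$ and $Y_\pm$ denote the components of $Z$, and $\omega_0$ and $\beta$ are evaluated at $Z$.

*Step 2: initial values and bootstrap conditions.* Introduce
$$m=\frac{|X_+|^2}h,\qquad v=v_1+iv_2=\frac{Y_+}{X_+},\qquad \mu=\frac{|Z_+|^2}h=m(1+|v|^2),$$
$$\xi=\frac{X_-}{X_+},\qquad \Delta=\frac{X_+Y_--Y_+X_-}{X_+^2},\qquad d=|v_2|+|\Delta|,\qquad D=d+|\xi| .$$
Let $\eta_0$ be a large constant and let $N>\eta_0/\bar\rho$. We start from
$$\theta(0)=(\eta_0/N,0),\qquad z_+(0)=\sqrt{2h(\eta_0/N)}\,(1,1),\qquad z_-(0)=0 .$$
At $\tau=0$, this gives $(m,v,\mu,D)=(2,1,4,0)+O(1/\eta_0)$. Let $\tau_1>0$ be the supremum of the times up to which $\rho<\bar\rho$ and

$$m>1,\qquad 0<v_1<2,\qquad\mu<\bar\mu, \tag{10}$$
$$\eta>\eta_0^{1/2},\qquad |z|^2<2\bar\mu h,\qquad D<\eta_0^{-1/2}. \tag{11}$$

We show that, if $\eta_0$ is large enough in terms of $\bar\rho$ and $\lambda_0$, then $\tau_1$ is finite and $\rho(\tau_1)=\bar\rho$. Terms of size $O(\eta_0^{-1/2})$ are written $o(1)$.

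On $[0,\tau_1)$, the identity $Y_-/X_+=\Delta+v\xi$ gives $|Z_-|\le CD|X_+|$ and

$$\omega_0=-\ell mv_1+O(D^2),\qquad \beta=\ell m\Big(\Delta+2iv_2\xi-\frac{2\rho}{1-\rho}\bar v\xi\Big). \tag{12}$$

Set $\mathcal E=Dd+\rho D+1/\eta$. Then $\beta=\ell m\Delta+O(\mathcal E)$ and $|\beta|D=O(\mathcal E)$. The $Z_+$-component of (9) yields

$$G:=\frac{\dot X_+}{X_+}=1-\sigma-\frac{1+\omega_0}2v+O(\mathcal E),\qquad \dot v=8+\frac{\omega_0}2-4v+\frac{1+\omega_0}2v^2+O(\mathcal E). \tag{13}$$

*Step 3: growth, and persistence of (10).* Insert (12) into (13). Since $\ell m\ge1$ and $\sigma\le1/9$,

$$2\operatorname{Re}G=2-2\sigma-v_1+\ell mv_1^2+o(1)\ \ge\ \frac{16}9-\frac14+o(1)\ \ge\ \frac32 . \tag{14}$$

The term $\ell mv_1^2$ is the contribution of the rotation generated by gradient descent. From (8) we obtain $\dot h/h=m-\varepsilon+o(1)$. Also $|L(0)|\le9$, the matrix $Q$ is skew, and $\mu\le6m$. Consequently,

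$$\frac{\dot m}m\ge\frac32-m+o(1),\qquad \frac{\dot\mu}\mu\le18+\bar\varepsilon-\frac\mu6+o(1),$$
$$\dot v_1=8-4v_1+\tfrac12v_1^2-\tfrac12\ell m\,v_1(1+v_1^2)+o(1).$$

Up to $o(1)$, the first right-hand side equals $\frac12$ at $m=1$, and the second equals $-1$ at $\mu=\bar\mu$. The third equals $8$ at $v_1=0$ and is at most $-3$ at $v_1=2$. Hence no inequality in (10) can become an equality at $\tau_1$.

By (10), $\rho\le|X_+|^2\le4\bar\mu\rho$. Together with (14), this gives
$$\rho(\tau)\ge\frac{e^{\tau-\tau'}}{4\bar\mu}\,\rho(\tau')\qquad\text{for }0\le\tau'\le\tau<\tau_1 .$$
For $\eta_0\ge4\bar\mu$, we conclude that

$$\tau_1\le\log N,\qquad \eta\ge\frac{\eta_0}{4\bar\mu},\qquad\int_0^{\tau_1}\frac{d\tau}\eta\le\frac{4\bar\mu}{\eta_0},\qquad\int_0^{\tau_1}\rho\,d\tau\le4\bar\mu. \tag{15}$$

*Step 4: persistence of (11).* The bound on $\tau_1$ grows with $N$, so we need an estimate for $D$ that does not depend on the length of the time interval. We use (9), (13) and $\det(Z_+,QZ_+)=X_+^2(1+v^2)$ to obtain

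$$\begin{aligned}
\dot v_2&=(\operatorname{tr}L-2\operatorname{Re}G)\,v_2+O(\mathcal E),\\
\dot\Delta&=\big(2i\eta+\operatorname{tr}L-2G-\tfrac14\ell m(1+v^2)\big)\Delta+O(\mathcal E),\\
\dot\xi&=2i\eta\xi+\big(\tfrac14\ell mv-\tfrac12(1+\omega_0)\big)\Delta+O(\mathcal E).
\end{aligned}$$

Here $\operatorname{tr}L=-2-2\sigma$ and $\operatorname{Re}(1+v^2)>0$. By (14), the coefficients in the first two equations have real part at most $-3$. The part $Dd$ of $\mathcal E$ is $o(1)\,d$ and can be absorbed. Thus, almost everywhere and with some $C_1\ge1$,
$$\dot d\le-2d+C(\rho D+1/\eta),\qquad \frac{d|\xi|}{d\tau}\le C_1d+C(\rho D+1/\eta).$$
The function $\tilde D=|\xi|+C_1d\ge D$ therefore satisfies
$$\frac{d\tilde D}{d\tau}\le C(\rho\tilde D+1/\eta).$$
Gronwall's inequality and (15) give $D\le C/\eta_0$. We also have $\eta\ge\eta_0/(4\bar\mu)$ and $|z|^2\le(1+o(1))\bar\mu h$. For large $\eta_0$, all inequalities in (11) thus remain strict at $\tau_1$.

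*Step 5: conclusion.* On $[0,\tau_1)$, the solution stays in a compact subset of the domain of the ODE, so it extends beyond $\tau_1$. By Steps 3 and 4, the only condition that can fail there is $\rho<\bar\rho$. Hence $\rho(\tau_1)=\bar\rho$.

By Lemma 4.1, (10) and (11), $\|e\|^2$ is bounded above and below by positive multiples of $\lambda\rho$ on $[0,\tau_1]$. The assertions follow with $r_1=\tau_1/\lambda$ and a sufficiently large $\kappa$. ∎

### 5.2. Instability in all Sobolev norms

For fixed $\lambda$, the initial errors in Theorem 5.1 tend to zero in $H^s$ for $s<\frac12$ as $N\to\infty$. A stronger norm does not restore stability.

**Theorem 5.2:** *Let $\nu=0$. For every $\lambda>0$ and every $s\ge0$, the minimizer $(\theta^*,u^*)$ of (3) is a Lyapunov unstable steady state of (1) in $\mathbb R^2\times H^s$. If $s>0$, then for every $\delta>0$ there is a solution with trigonometric polynomial states such that*
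$$|\theta(0)|+\|u(0)-u^*\|_{H^s}\le\delta,\qquad \sup_r\|u(r)-u^*\|_{H^s}\ge1/\delta .$$

**Proof:** For $s=0$, apply Theorem 5.1 with $\lambda_0=\lambda$ and let $N\to\infty$. Now let $s>0$, and fix $\delta>0$ and $T>0$.

First, we construct a small solution along which $\theta$ rotates. Take $e=\sqrt2\operatorname{Re}(\hat e\,e^{ix})$. Let $b_0\ne0$ be the coefficient of $\vartheta$ in (4) at $\theta=0$. The linearization of (6) at the minimizer is
$$\dot{\hat e}=(K-i)\hat e,\qquad \lambda\dot\vartheta=-\bar b_0(b_0\vartheta+\hat e_1).$$
It has the solution
$$\vartheta=e^{-(1+i)\tau},\qquad \hat e=\frac{\lambda(1+i)-|b_0|^2}{\bar b_0}\,e^{-(1+i)\tau}\,(1,4,0,0).$$
Start the nonlinear system from $\epsilon$ times these initial values, and call its parameter component $\theta^\epsilon$. As $\epsilon\to0$, the rescaled solution converges to the linear one in $C^1[0,T]$. For small $\epsilon$, we therefore have $0<|\theta^\epsilon|<\frac14$ on $[0,T]$, and the angular velocity $\omega^\epsilon$ tends uniformly to $-1$.

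The first row of $L(-1)$ is $(1,0)$. We can thus fix $\epsilon$ such that the initial distance from the minimizer is at most $\delta/2$ and the solution of
$$\dot P=L(\omega^\epsilon)P,\qquad P(0)=(1,0),$$
satisfies $|P(T)|\ge e^T/2$.

Second, we add a component with wave numbers $\pm N$ and amplitudes
$$z_+(0)=(\delta_N,0),\qquad z_-(0)=0,\qquad \delta_N=\delta N^{-s}/C_2.$$
The constant $C_2=C_2(\lambda,s)$ is chosen so that the added part of $u(0)$ has $H^s$-norm at most $\delta/2$. Since $W$ is symmetric, $|z|\le e^{|K|T}\delta_N$ on $[0,T]$.

By (6) and orthogonality, the new component affects the other variables only through a term of size $O(\delta_N^2)$ in the equation for $\theta$, as long as $|\theta|\le\frac12$. Hence $\theta\to\theta^\epsilon$ in $C^1[0,T]$ as $N\to\infty$. In particular, $\omega\to\omega^\epsilon$ and $\eta\to\infty$ uniformly, and $\dot\eta/\eta$ stays bounded.

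Equation (7) used only the first identity in (6), so it still holds. The function
$$P_N=\delta_N^{-1}\Big(z_+-\frac{L^\sharp(\omega^\epsilon)z_-}{2i\eta}\Big)$$
therefore satisfies $P_N(0)=(1,0)$ and $\dot P_N-L(\omega^\epsilon)P_N\to0$ uniformly. It follows that $z_+(T)/\delta_N\to P(T)$.

For large $N$, we obtain $\|u-u^*\|_{H^s}\ge\delta e^T/C_3$ at $\tau=T$, with $C_3$ depending only on $\lambda$ and $s$. Since $T$ was arbitrary, the claim follows. ∎

**Remark 5.1:** On each $H_n$ with $n<\infty$, the Jacobian of (1) at the minimizer is block triangular in the variables $(\theta,e)$. Its diagonal blocks are $-\nabla^2j(0)$ and $\lambda A(0)$, as in [4, Proposition 2]. Hence, for $\nu=0$ and every $\lambda>0$, all Galerkin discretizations are locally exponentially stable, while the PDE system is unstable.

**Remark 5.2:** The instability also occurs for a second-order elliptic constraint. Take $\mathbb C^4$-valued states and
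$$A(\theta)=iW(\theta)\partial_x^2+K,\qquad f=(0,0,1,-i)e^{ix}/\sqrt2 .$$
The symbol at wave number $k$ is $\hat A_{k^2}$ with $\nu=0$. All computations above then apply with $N=k^2$, so Theorem 5.2 holds for this Schrödinger-type model as well.

## 6. Stability and convergence without monotonicity

We now prove a general upper bound. Let $V\subseteq H\subseteq V^*$ be a Gelfand triple of separable real Hilbert spaces with $\|\cdot\|_H\le\|\cdot\|_V$. Let $\Theta\subset\mathbb R^{n_\theta}$ be the closed ball of radius $\bar\rho$ about $\theta^*$. We consider
$$C_0(\theta,u)=A(\theta)u+f(\theta),\qquad A\in C^1(\Theta;\mathcal L(V,V^*)),\quad f\in C^1(\Theta;V^*).$$

**Assumption 6.1:** *There are $k_0,L_A\ge0$, $M\ge1$ and $\gamma>0$ such that, for all $\theta,\theta'\in\Theta$, $v\in V$ and $t\ge0$,*
$$\langle A(\theta)v,v\rangle\le-\|v\|_V^2+k_0\|v\|_H^2,\qquad \|e^{tA(\theta)}\|_{H\to H}\le Me^{-\gamma t},$$
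$$\|A(\theta)-A(\theta')\|_{V\to V^*}\le L_A|\theta-\theta'| .$$

By the Lax–Milgram lemma, $A(\theta)-k_0:V\to V^*$ is invertible. By stability, the part of $A(\theta)$ in $H$ is invertible. Together these imply that $A(\theta):V\to V^*$ is invertible. Thus $\varphi=-A^{-1}f$ is well defined, and $e=u-\varphi(\theta)$ again satisfies (5) with $S_i(\theta)=-A^{-1}\partial_{\theta_i}A$.

**Assumption 6.2:** *The $S_i(\theta)$ extend to bounded operators on $H$ that are Lipschitz continuous in $\theta$. They satisfy $\|\sum_i\xi_iS_i(\theta)\|_{H\to H}\le L_S|\xi|$ for all $\xi\in\mathbb R^{n_\theta}$.*

**Assumption 6.3:** *The map $\hat g(\theta,e)=g(\theta,\varphi(\theta)+e)$ extends to $\Theta\times H$ and is Lipschitz continuous on bounded sets. For some $\gamma_g>0$ and all $\theta\in\Theta$,*
$$\hat g(\theta,0)^{\rm T}(\theta-\theta^*)\le-\gamma_g|\theta-\theta^*|^2 .$$

Put $T=\gamma^{-1}\log(4M)$ and $M_1=2e^{(k_0+1)T}$. Given $\delta>0$, let $K_g$ be a bound for $|\hat g|$ on $\Theta\times\{\|e\|_H\le2M_1\delta\}$. Let $L_g$ be a Lipschitz constant of $\hat g$ with respect to $e$ on the same set.

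**Theorem 6.1:** *Let Assumptions 6.1–6.3 hold, and let*
$$\lambda\ge2e^{(2k_0+1)T}(L_AT+L_S)K_g+\frac{8TM_1L_g\delta}{\bar\rho}+4T\gamma_g. \tag{16}$$
*If $|\theta(0)-\theta^*|\le\bar\rho/2$ and $\|e(0)\|_H\le\delta$, then (1) has a unique solution with $e\in C([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);V)$. The parameter stays in the interior of $\Theta$, and*
$$\|e(r)\|_H\le M_1e^{-\lambda r/(2T)}\|e(0)\|_H,$$
$$|\theta(r)-\theta^*|\le e^{-\gamma_gr}\Big(|\theta(0)-\theta^*|+\frac{4TM_1L_g}\lambda\|e(0)\|_H\Big).$$

**Proof:** We use Lions' theorem [17, Chapter XVIII]. For a bounded measurable family $A(r)\in\mathcal L(V,V^*)$ with a uniform Gårding inequality, the problem $e'=A(r)e+F$ with $F\in L^2(V^*)$ and $e(0)\in H$ has a unique solution in $L^2(V)\cap H^1(V^*)\subset C(H)$ on bounded intervals. This solution satisfies the energy identity.

*Local existence.* Let $(\theta,e)$ be continuous on $[0,r_0]$, with values in $\Theta\times\{\|e\|_H\le\|e(0)\|_H+1\}$. Define $(\tilde\theta,\tilde e)$, with the prescribed initial values, by
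$$\tilde\theta'=\hat g(\theta,e),\qquad \tilde e'=\lambda A(\tilde\theta)\tilde e+\sum_i\hat g_i(\theta,e)S_i(\theta)e .$$
For small $r_0$, the energy estimate shows that this map preserves the set of such curves and bounds $\tilde e$ in $L^2(V)$.

If two inputs have uniform distance $\epsilon$, the corresponding $\tilde\theta$ differ by $O(r_0\epsilon)$. The difference of the corresponding $\tilde e$ is then driven by a term of size $O(\sqrt{r_0}\,\epsilon)$ in $L^2(V^*)$. So the map is a contraction for small $r_0$. The resulting solution can be continued as long as $e$ is bounded in $H$ and $\theta$ stays away from $\partial\Theta$.

*Decay of the error.* Consider the solution while $\|e\|_H<2M_1\delta$ and $\theta$ lies in the interior of $\Theta$. In the time $\tau=\lambda r$,
$$\dot e=A(\theta)e+Be,\qquad \|B\|_{H\to H}\le L_SK_g/\lambda\le1,\qquad|\dot\theta|\le K_g/\lambda .$$
For $\tau\in[\tau_0,\tau_0+T]$, the energy estimate gives

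$$\|e(\tau)\|_H^2+2\int_{\tau_0}^\tau\|e\|_V^2\le e^{2(k_0+1)T}\|e(\tau_0)\|_H^2. \tag{17}$$

Freeze $A_0=A(\theta(\tau_0))$ and put $y=e-\exp((\tau-\tau_0)A_0)\,e(\tau_0)$. Then $\dot y=A_0y+F$ and $y(\tau_0)=0$, where
$$\|F\|_{V^*}\le b_1\|e\|_V,\qquad b_1=(L_AT+L_S)K_g/\lambda .$$
Young's inequality gives $\frac d{d\tau}\|y\|_H^2\le2k_0\|y\|_H^2+\frac12\|F\|_{V^*}^2$. By (16) and (17),
$$\|y(\tau_0+T)\|_H\le\tfrac12b_1e^{(2k_0+1)T}\|e(\tau_0)\|_H\le\tfrac14\|e(\tau_0)\|_H .$$
Since $Me^{-\gamma T}=\frac14$, the norm of $e$ is at least halved over each interval of length $T$. With (17) and $\log2>\frac12$, this proves the estimate for $e$.

*Decay of the parameter.* Assumption 6.3 gives, almost everywhere,
$$\frac d{dr}|\theta-\theta^*|\le-\gamma_g|\theta-\theta^*|+L_g\|e\|_H .$$
By (16), $\lambda/(2T)-\gamma_g\ge\lambda/(4T)$, and integration proves the estimate for $\theta$. The two estimates and (16) keep $\|e\|_H\le M_1\delta$ and keep $\theta$ in a compact subset of the interior of $\Theta$. The solution is therefore global. ∎

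## 7. Application: the critical retraction factor

We return to problem (3) on $H_n$, with $1\le n\le\infty$ and $0\le\nu\le\nu_0$, and set
$$\Lambda=\min\{n,\nu^{-1/2}\}.$$
Fix $\bar\rho\in(0,1)$ and $\delta\in(0,\bar\rho/2]$. We call $\lambda$ *sufficient* if every solution with states in $H_n$, $|\theta(0)|\le\delta$ and $\|e(0)\|\le\delta$ stays in $\{|\theta|<\bar\rho\}$ and converges to the minimizer in $\mathbb R^2\times H$.

**Theorem 7.1:** *For every $\lambda_0>0$ there are $c_1,c_2,\Lambda_0>0$, depending only on $\bar\rho$, $\delta$ and $\lambda_0$, such that the following holds for $\Lambda_0\le\Lambda<\infty$.*

1. *No $\lambda\in[\lambda_0,c_1\Lambda]$ is sufficient.*
2. *Every $\lambda\ge c_2\Lambda$ is sufficient.*

*If $\Lambda=\infty$, no $\lambda>0$ is sufficient.*

**Proof:** For the first claim, take $\kappa$ from Theorem 5.1 and put $N=\lfloor\Lambda/3\rfloor$. For large $\Lambda_0$,
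$$\max\{\kappa,\kappa/\delta,\Lambda/4\}\le N\le n,\qquad \nu N^2\le1/9 .$$
Let $c_1=\delta^2/(4\kappa)$. For $\lambda\in[\lambda_0,c_1\Lambda]$, the solution in Theorem 5.1 satisfies $|\theta(0)|\le\delta$ and $\|e(0)\|\le\delta$, and it reaches $|\theta|=\bar\rho$. If $\Lambda=\infty$, we take $\lambda_0=\lambda$ and $N$ arbitrarily large.

For the second claim, we apply Theorem 6.1 with pivot space $H_n$ and
$$V=H_n\cap H^1,\qquad \|v\|_V^2=\|v\|^2+\nu\|v_x\|^2 .$$
This is a Hilbert space because $\nu>0$ or $n<\infty$. By Lemma 2.1 and the symmetry of $W$, Assumption 6.1 holds with $k_0=1+|K|$, $M=18$ and $\gamma=\frac12$. Since $|W(\theta)-W(\theta')|=|\theta-\theta'|$, we may take
$$L_A=\sup_{|k|\le n}\frac{|k|}{1+\nu k^2}\le\Lambda .$$
Assumptions 6.2 and 6.3 hold by Lemma 3.1 and the bounds at the start of Section 4, with constants independent of $n$ and $\nu$. The right-hand side of (16) is therefore at most $c_2\Lambda$. ∎

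**Remark 7.1:** In this family of problems, all constants in (16) except $L_A$ are bounded independently of $n$ and $\nu$. The linear dependence of (16) on $L_A$ is therefore optimal.

**Remark 7.2 (the assumptions of [6]):** Let $0<\nu\le\nu_0$ and $n=\infty$, with $V$ as above. Assumptions 5.1 and 5.4–5.6 of [6], which concern $g$ and $S$, hold on $\{|\theta|<\bar\rho\}$ with constants independent of $\nu$.

The monotonicity Assumptions 5.2 and 5.3 of [6] hold on a smaller disc. Equip $\mathbb R^4$ with the inner product given by $\operatorname{diag}(\Pi,\Pi)$. For $|\theta|\le\sqrt\nu/36$,
$$\langle A(\theta)v,v\rangle_\Pi\le-\tfrac12\|v\|_\Pi^2-\nu\|v_x\|_\Pi^2+18|\theta|\,\|v\|_\Pi\|v_x\|_\Pi\le-\tfrac14\big(\|v\|_\Pi^2+\nu\|v_x\|_\Pi^2\big).$$

The example thus satisfies all hypotheses of [6, Theorem 5.1] on a parameter disc of radius $\sqrt\nu/36$, and our results do not contradict that theorem. They show that, for a fixed $\lambda$, its neighbourhood of stability must shrink as $\nu\to0$. By Theorem 5.1 above, the parameter escapes from initial values with $|\theta(0)|=O(\nu^{1/2})$ and $\|e(0)\|_V=O(\nu^{1/4})$.

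## 8. Conclusion and outlook

Uniform exponential stability of the steady states is enough for local convergence of the continuous analogue with ODE constraints, but not with PDE constraints. In our example, gradient descent rotates the parameter, the rotation amplifies short waves in the residual, and these waves drive the parameter outwards. Without diffusion, no retraction factor prevents this. With diffusion or a finite resolution, a factor of order $\min\{n,\nu^{-1/2}\}$ does, and this order is optimal. For advection-dominated models that are not monotone, a retraction factor tuned on a coarse discretization may therefore fail after refinement.

Several questions remain open. We have not determined what the escaping solutions do after they leave the parameter disc. For $s\ge\frac12$, we proved instability through growth of the state in $H^s$, and not through escape of the parameter. Theorem 7.1 does not identify the optimal dependence on $\delta$, and its constants are not claimed to be uniform as $\lambda_0\to0$. Finally, the lower bounds concern the gradient descent direction with a constant retraction factor. Newton-type directions and adaptive factors would need a separate analysis.
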